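# Partial underrelaxation with any number of priority levels: which convex sets and which relaxation parameters give convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study block action methods in $\mathbb R^p$ that project onto consistent convex constraints and treat several ranked convex objectives with separate vanishing relaxation parameters. Each parameter is negligible relative to the preceding one, and the last is not summable. If the sets and functions are locally nonconical, every bounded run converges to a lexicographic solution. With Lipschitz gradients or proximal steps, the run converges if and only if a solution exists. This proves a multilevel form of De Pierro's conjecture for that class, and the multilevel theorem fails if any other set or function is admitted. For semialgebraic data with linearly growing subgradients, we determine which parameters with monotone ratios always work. For semidefinite programs and monotone parameters, we find the exact summability exponent for each positive singularity degree.

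*Keywords:* projection methods; underrelaxation; lexicographic optimization; locally nonconical sets

## 1. Introduction

The problem considered in this article is to find a point of $S_r$, where

$$S_0=\bigcap_{i=1}^n C_i\neq\emptyset,\qquad S_j=\arg\min_{x\in S_{j-1}}F_j(x),\qquad F_j=\sum_{l\in I_j}f_l,\quad j=1,\dots,r. \tag{1}$$

The sets $C_i\subset\mathbb R^p$ are closed and convex, the functions $f_l:\mathbb R^p\to\mathbb R$ are convex, and the $I_j$ are disjoint finite index sets. We allow $n=0$, with $S_0=\mathbb R^p$. The sets and functions are the *blocks* of the problem, and the sets form level $0$. When each $f_l$ is half the squared distance to a convex set, (1) is an inconsistent feasibility problem whose requirements are ranked by priority.

For $r=1$, De Pierro and Helou Neto (2009) proposed partial underrelaxation: full projections for the constraints and vanishing steps for the objective. They proved that bounded iterates approach a bounded solution set, and they listed optimization in two levels among the open problems. Their principle suggests giving level $j$ its own parameters $\lambda_{j,k}>0$, with $\lambda_{0,k}=1$, and asking only that

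$$\varepsilon_{j,k}:=\frac{\lambda_{j,k}}{\lambda_{j-1,k}}\to0\quad(j=1,\dots,r),\qquad \sum_k\lambda_{r,k}=\infty. \tag{2}$$

We determine the class of blocks for which (2) is enough. It consists of the *locally nonconical* sets and functions, which include polyhedra, ellipsoids, convex polynomials and all sums of convex functions of linear forms. For such blocks, every bounded run converges to a solution. With Lipschitz gradients or proximal steps, boundedness follows from the existence of a solution (Theorem 1). No constraint qualification, error bound, or further condition on the parameters is needed. Conversely, every other block can be combined with quadratic ones, in at most $p+2$ levels, so that the method converges to a wrong point (Theorem 2).

Second-order and semidefinite cones lie outside this class. For semialgebraic blocks with linearly growing subgradients, we give a summability condition that restores convergence. It cannot be weakened when the ratios in (2) are monotone (Theorem 3). Theorem 4 gives its exact counterpart for semidefinite programs.

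Section 2 reviews earlier work and introduces the geometric condition. Section 3 presents the method and its basic lemma. The theorems are proved in Section 4, and Section 5 lists remaining questions.

## 2. Underrelaxation and the shape of the sets

We write $P_D$ for the orthogonal projection onto a closed convex set $D$, and $d_D$ for the distance to it. A gradient step on $\frac12d_D^2$ is the relaxed projection $x+\lambda(P_Dx-x)$. Underrelaxed sequential projections therefore correspond to $n=0$, $r=1$.

### 2.1. From one level to several

De Pierro (2001) conjectured that underrelaxed sequential projections converge exactly when a least squares solution exists. Positive results for affine sets are due to Censor et al. (1983, 2004) and Bauschke and Edwards (2005). Baillon et al. (2014) proved convergence of the limit cycles under geometric conditions. Cominetti et al. (2019) disproved the general statement with three compact sets in $\mathbb R^3$.

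For $r=1$ with constraints, Xu and Roshchina (2019) extended the theorem of De Pierro and Helou Neto to subgradients, other projection schemes and unbounded solution sets. Their main theorem assumes bounded iterates and concerns cluster points.

Two objectives were treated by Solodov (2007) and Helou and Simões (2017). Cabot (2005) studied a proximal method for finite hierarchies. In that work, and in the continuous-time theory of Attouch and Czarnecki (2010), the stronger conclusions use conditions linking the parameters to the growth of the functions. Condition (2) has no such link.

### 2.2. Nonconical sets and functions

A closed convex set $C$ is *locally nonconical*, or *nonconical* for short, if for all $z,y\in C$,

$$x+\tfrac12(y-z)\in C\quad\text{for all }x\in C\text{ sufficiently near }z. \tag{3}$$

This notion is taken from Akemann et al. (2001), who related it to the openness of linear maps on $C$. Champion (2002) used the closely related notion of tubularity to prove convergence of exact penalty trajectories.

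We call a convex function $f:\mathbb R^p\to\mathbb R$ *nonconical* if for all $z,y$,

$$f\big(x+\tfrac12(y-z)\big)\le f(x)+\tfrac12\big(f(y)-f(z)\big)\quad\text{for all }x\text{ sufficiently near }z. \tag{4}$$

**Lemma 1.**

1. *Strictly convex functions, real analytic convex functions and convex functions of one variable are nonconical.*
2. *Finite sums, finite maxima and composition with affine maps preserve (4).*
3. *Nonempty sublevel sets of nonconical functions are nonconical. So are strictly convex sets and nonempty finite intersections of nonconical sets.*
4. *A closed convex set $C$ is nonconical if and only if $\frac12d_C^2$ is.*

**Proof:** Put $e=y-z$. If $f$ is not affine on $[z,y]$, then (4) is strict at $x=z$ and follows by continuity. So only affine segments matter.

1. A strictly convex function has no such segment. An analytic function that is affine on $[z,y]$ is affine on the whole line. Every affine minorant then has the same slope along $e$, which gives (4) with equality. In one variable, suppose $z<y$. Slopes to the left of $y$ do not exceed the slope on $[z,y]$, and (4) follows.

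2. Sums and affine maps are immediate. Let $f=\max_i f_i$. If $f_i(z)=f(z)$, then (4) for $f_i$ bounds $f_i(x+e/2)$ by the right side of (4) for $f$. If $f_i(z)<f(z)$, that bound is strict at $x=z$ and persists nearby.

3. Let $z,y\in\{f\le0\}$. If $f(y)\le f(z)$, use (4). Otherwise $f(z+e/2)<0$, and we use continuity. The other assertions follow directly from (3).

4. Let $C$ be nonconical and let $f=\frac12d_C^2$ be affine on $[z,y]$. Since $\nabla f=I-P_C$ is 1-Lipschitz,
$$0=f(y)-f(z)-\langle\nabla f(z),e\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(z)\|^2.$$
Hence $f(y)=f(z)$ and $e=P_Cy-P_Cz$. For $x$ near $z$, (3) gives $P_Cx+e/2\in C$, so $f(x+e/2)\le f(x)$. The converse follows from part 3. ∎

In particular, $\sum_i\phi_i(\langle a_i,x\rangle)$ is nonconical for arbitrary convex $\phi_i:\mathbb R\to\mathbb R$. This covers least squares, $\ell_1$, hinge, Huber and logistic losses.

## 3. Optimization in several levels: a partially underrelaxed method

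Iteration $k$ is a *sweep*. It starts at $x_k$, applies every block once, and ends at $x_{k+1}$. The order is arbitrary and may change with $k$. A block replaces the current point $u$ by

$$u^+=P_{C_i}u\qquad\text{or}\qquad u^+=u-\lambda_{j,k}\,g_l\quad(l\in I_j). \tag{5}$$

The step is *explicit* if $g_l\in\partial f_l(u)$. It is *proximal*, as in Bertsekas (2011), if $g_l\in\partial f_l(u^+)$. With $r=1$ and explicit gradient steps followed by the projections, (5) is the algorithm of De Pierro and Helou Neto. **We assume (2) throughout.**

Let $G_{0,k}$ be the sum of the vectors $u-P_{C_i}u$ in sweep $k$, and let $G_{j,k}=\sum_{l\in I_j}g_l$. The sweep ends at

$$x_k-\sum_{j=0}^r\lambda_{j,k}G_{j,k}. \tag{6}$$

Suppose the starting points $x_k$ of the sweeps are bounded. Then so are all intermediate points and all $g_l$, because subgradients are locally bounded and a proximal step is no longer than an explicit one. If also $x_k\to z\in S_0$ along a subsequence, all intermediate points of those sweeps tend to $z$.

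We will use the standard inequality

$$\|P_Du-y\|^2\le\|u-y\|^2-\|u-P_Du\|^2,\qquad y\in D. \tag{7}$$

The main difficulty is that the usual error terms of a high priority level, such as $\lambda_{1,k}^2$, may be far larger than the steps of a lower one. The next lemma removes these errors entirely by measuring distances within the affine hull of $S_j$.

**Lemma 2.** *Let $0\le j\le r$, let $S_j\ne\emptyset$, and let the blocks of levels $0,\dots,j$ be nonconical. Let $\pi$ be the projection onto the affine hull of $S_j$, and let $Y$ be a compact subset of the relative interior $\operatorname{ri}S_j$. Let $\{x_k\}$ be any bounded sequence with $d_{S_j}(x_k)\to0$. Perform sweep $k$ from $x_k$ and put $D_k=\sum_{i=0}^j\lambda_{i,k}G_{i,k}$. Then, for all large $k$,*

$$\|\pi(x_k-D_k)-y\|\le\|\pi x_k-y\|\qquad\text{for every }y\in Y. \tag{8}$$

**Proof:** Suppose (8) fails along a subsequence, at points $y_k\in Y$. We may assume that $x_k\to z\in S_j$ and $y_k\to y\in Y$. Let $V$ be the subspace parallel to the affine hull, with orthonormal basis $\{b_s\}$. Choose $\rho>0$ so that the finitely many points $y'=y\pm\rho b_s$ lie in $S_j$.

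Fix one such $y'$. All points of the sweep tend to $z$. For large $k$, (3) gives $P_{C_i}u+\frac12(y'-z)\in C_i$, and therefore
$$\langle u-P_{C_i}u,\,y'-z\rangle\le0.$$
Similarly, (4) and the subgradient inequality give, for every function block of level at most $j$,
$$\langle g_l,y'-z\rangle\le f_l(y')-f_l(z).$$
Summed over $I_i$, the right side is $F_i(y')-F_i(z)$. This is zero, since $y',z\in S_j\subset S_i$. Thus $\langle D_k,y'-z\rangle\le0$.

Let $E_k=P_VD_k$. Using all the points $y'$, we obtain
$$\langle E_k,y-z\rangle\le-\rho\|E_k\|/\sqrt p.$$
Since $E_k\to0$ and $y_k-\pi x_k\to y-z$,
$$\|\pi x_k-E_k-y_k\|^2-\|\pi x_k-y_k\|^2\le\|E_k\|\big(-2\rho/\sqrt p+o(1)\big).$$
The right side is eventually nonpositive, a contradiction. ∎

## 4. Convergence analysis

To prove boundedness later, we need slightly more general sequences. Fix $\bar y\in S_r$. A *restarted run* is a sequence in which each $x_{k+1}$ is either the end of sweep $k$ from $x_k$ or the point $\bar y$. Similar resets are used in stochastic approximation (Chen, 2002). An ordinary run also counts as a restarted run, and for it we do not assume $S_r\neq\emptyset$.

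**Proposition 1.** *Let the blocks of levels $0,\dots,r-1$ be nonconical. Then every cluster point of a bounded restarted run belongs to $S_r$.*

**Proof:** We show by induction on $j$ that all cluster points lie in $S_j$.

For $j=0$, suppose $a:=\limsup d_{S_0}(x_k)>0$. Take a subsequence along which $d_{S_0}(x_{k+1})\to a$, $x_k\to z$, and the order of the blocks is fixed. Eventually these steps are not restarts. Hence $x_{k+1}\to Tz$, where $T$ is the product of the projections in that order. Since $d_{S_0}(Tz)=a>0$, we have $z\notin S_0$. Then (7) gives $a=d_{S_0}(Tz)<d_{S_0}(z)\le a$, which is impossible.

Now assume the assertion for some $j<r$. Write $F=F_{j+1}$, $\lambda_k=\lambda_{j+1,k}$ and $G_k=G_{j+1,k}$, and take $\pi$ and $D_k$ from Lemma 2. Let $B$ be any closed ball containing the run. Let $A$ be the set of minimizers of $F$ on $S_j\cap B$, and let $v$ be the minimum.

Fix $\epsilon>0$. By compactness there is $c>0$ such that
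$$x\in S_j\cap B,\quad d_A(x)\ge\epsilon\quad\Longrightarrow\quad F(x)\ge v+3c.$$
Choose $y^\circ\in\operatorname{ri}S_j$ and set $Y=(1-\theta)A+\theta y^\circ\subset\operatorname{ri}S_j$. Take $\theta>0$ so small that $F\le v+c$ on $Y$ and the Hausdorff distance between $Y$ and $A$ is at most $\epsilon$. Put $V_k=d_Y(\pi x_k)$. For large $k$ there are three cases.

1. *The step is a restart.* Then $x_{k+1}=\bar y\in A$, so $V_{k+1}\le\epsilon$.

2. *There is no restart and $V_k<3\epsilon$.* The displacement of the sweep tends to zero, so $V_{k+1}<4\epsilon$.

3. *There is no restart and $V_k\ge3\epsilon$.* Every cluster point of such $x_k$ lies in $S_j\cap B$, at distance at least $2\epsilon$ from $A$. Hence $F(x_k)\ge v+2c$. Let $y_k=P_Y\pi x_k$ and $a_k=\pi(x_k-D_k)-y_k$. Lemma 2 gives $\|a_k\|\le V_k$. By (2), the levels after $j+1$ contribute $o(\lambda_k)$ to (6), so
$$V_{k+1}^2\le V_k^2-2\lambda_k\langle G_k,a_k\rangle+o(\lambda_k).$$
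We have $a_k=x_k-y_k+o(1)$, and the subgradients in $G_k$ are taken at points $x_k+o(1)$. Therefore
$$\langle G_k,a_k\rangle\ge F(x_k)-F(y_k)-o(1)\ge c-o(1).$$
It follows that $V_{k+1}^2\le V_k^2-c\lambda_k$.

Since $\sum\lambda_k=\infty$, case 3 cannot persist forever. Once case 1 or 2 has occurred, $V_k$ stays below $4\epsilon$. Thus $\limsup d_A(x_k)\le5\epsilon$. As $\epsilon$ is arbitrary, all cluster points minimize $F$ on $S_j\cap B$. As $B$ can be arbitrarily large, they lie in $S_{j+1}$. ∎

We can now prove the main result.

**Theorem 1.** *Let all blocks be nonconical, and let $\{x_k\}$ be generated by (5) with parameters satisfying (2).*

*(a) If $\{x_k\}$ is bounded, it converges to a point of $S_r$.*

*(b) Suppose every function that is treated explicitly has a globally Lipschitz gradient. Then $\{x_k\}$ converges if and only if $S_r\ne\emptyset$, and the limit belongs to $S_r$.*

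**Proof:** (a) By Proposition 1, $S_r\neq\emptyset$ and $d_{S_r}(x_k)\to0$. Apply Lemma 2 with $j=r$ and $Y=\{y\}$, where $y\in\operatorname{ri}S_r$. It shows that $\|\pi x_k-y\|$ is eventually nonincreasing. Since $x_k-\pi x_k\to0$, the limit of $\|x_k-y\|$ exists. By density it exists for every $y\in S_r$. Taking for $y$ a cluster point gives $x_k\to y$.

(b) By (a), it suffices to show that $S_r\ne\emptyset$ implies boundedness. Let $T_k$ be the map performed by sweep $k$, with the order and the types of steps used for $x_k$. Projections and proximal steps are nonexpansive. So is a gradient step with parameter at most $2/L$, where $L$ is the Lipschitz constant of the gradient. Hence $T_k$ is nonexpansive for large $k$.

Choose $\bar y\in\operatorname{ri}S_r$ and define a bounded restarted run by $z_0=\bar y$ and
$$z_{k+1}=\begin{cases}T_kz_k,&\text{if }\|T_kz_k-\bar y\|\le1,\\ \bar y,&\text{otherwise.}\end{cases}$$
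Proposition 1 gives $d_{S_r}(z_k)\to0$, and so $T_kz_k-z_k\to0$. By Lemma 2, $\|\pi T_kz_k-\bar y\|\le\|\pi z_k-\bar y\|$ for large $k$.

Suppose there are infinitely many restarts. After a sufficiently late one, $\pi z_k=\bar y$ for all subsequent $k$. Then $z_k\to\bar y$ and $T_kz_k\to\bar y$, so the restarts stop, a contradiction. Consequently $z_{k+1}=T_kz_k$ for large $k$. Thus $\|x_k-z_k\|$ is eventually nonincreasing, and $\{x_k\}$ is bounded. ∎

**Corollary 1.** *Let the $C_i$ be nonconical, and let $f_l=\frac12d_{D_l}^2$ with $D_l$ nonconical. Under (2), partially underrelaxed sequential projections converge if and only if the lexicographic least squares problem (1) has a solution, and then they converge to one.*

This follows from Lemma 1 and Theorem 1(b). The case $n=0$, $r=1$ is De Pierro's conjecture for nonconical sets. For general $r$, one may take $\lambda_{j,k}=(k+1)^{-a_j}$ with any $0<a_1<\dots<a_r\le1$.

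### 4.1. No other block can be admitted

**Theorem 2.** *Let a closed convex set $C$, or a finite convex function $h$, fail to be nonconical. Then there is a problem (1) with a unique solution and $r\le p+2$, having $C$, respectively $h$, as a block, with the following properties.*

1. *The other blocks are halved squared distances to parallel lines and to a point, and possibly one linear function.*
2. *For some parameters satisfying (2), a run of (5) converges to a point that is not the solution.*

**Proof:** Take $z,y$ and a sequence $x^\nu\to z$ violating (3) or (4). Translate so that $z=0$, and write $e=y$. Decompose $x^\nu=w_\nu+t_\nu e$ with $w_\nu\perp e$. Conditions (3) and (4) always hold on a line, so $w_\nu\ne0$ for large $\nu$.

After passing to a subsequence, we can write
$$w_\nu=\sum_{i=1}^s\alpha_{\nu,i}e_i,\qquad \alpha_{\nu,i}>0,\qquad\alpha_{\nu,1}\to0,\qquad \frac{\alpha_{\nu,i+1}}{\alpha_{\nu,i}}\to0,$$
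with orthonormal $e_1,\dots,e_s\perp e$. To see this, let $e_1$ be a limit of $w_\nu/\|w_\nu\|$, subtract the component along $e_1$, and repeat until the remainder vanishes.

Put $e_0=0$, $\alpha_{\nu,0}=1-\sum_{i\ge1}\alpha_{\nu,i}$, $L_i=e_i+\mathbb Re$ and $\ell_\nu=w_\nu+\mathbb Re$. Then
$$\sum_{i=0}^s\alpha_{\nu,i}\,d_{L_i}^2=d_{\ell_\nu}^2+\text{constant}.$$
The first $s+1$ objectives are $\frac12d_{L_0}^2,\dots,\frac12d_{L_s}^2$. The last objective is $q(x)=\frac12\|x-e\|^2$.

*The case of a set.* We take $C$ as the only constraint. The unique solution of (1) is $e$. Put $\psi_\nu=q$. The interval $C\cap\ell_\nu$ contains $x^\nu$ but not $x^\nu+e/2$. Hence, for large $\nu$, the minimizer of $\psi_\nu$ on it is $\xi_\nu=w_\nu+t'_\nu e$ with $t_\nu\le t'_\nu\le t_\nu+\frac12$. Along a subsequence, $\xi_\nu\to\xi\ne e$.

*The case of a function.* We take no constraints. Since (4) fails, $h$ is affine on $[0,e]$. Add a linear block so that the sum $\tilde h$ is constant on $[0,e]$, and insert $\tilde h$ as the level just before $q$. Again the unique solution is $e$.

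We have $\tilde h(x^\nu+e/2)>\tilde h(x^\nu)$. For large $\nu$, the function $t\mapsto\tilde h(w_\nu+te)$ therefore has a subgradient $\sigma_\nu>0$ at $t=\frac34$. Moreover
$$\sigma_\nu\le4\big[\tilde h(w_\nu+e)-\tilde h(w_\nu+\tfrac34e)\big]\to0.$$
Put $\gamma_\nu=4\sigma_\nu/\|e\|^2$ and $\psi_\nu=\tilde h+\gamma_\nu q$. The minimizer of $\psi_\nu$ on $\ell_\nu$ is $\xi_\nu=w_\nu+\frac34e$, and $\xi_\nu\to\xi=\frac34e$.

*The parameters.* In both cases $\psi_\nu$ is strongly convex. As $\beta\downarrow0$, the minimizer of $\frac12d_{\ell_\nu}^2+\beta\psi_\nu$ on $S_0$ tends to $\xi_\nu$. Choose $0<\beta_\nu\le\alpha_{\nu,s}/\nu$ so that this minimizer $m_\nu$ is within $1/\nu$ of $\xi_\nu$. Then $m_\nu\to\xi$.

Up to a constant, the function being minimized is $\sum_j\omega_{\nu,j}F_j$. The weights are $\alpha_{\nu,0},\dots,\alpha_{\nu,s},\beta_\nu$, followed in the second case by $\beta_\nu\gamma_\nu$. The ratios of consecutive weights tend to zero.

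Start at $0$ and run the method in phases, with explicit steps and the projection last. In phase $\nu$ use $\lambda_{j,k}=\tau_\nu\omega_{\nu,j}$. Let $\rho_\nu$ be the distance to $m_\nu$ at the start of the phase. The incremental subgradient inequality (Nedić and Bertsekas, 2001, Lemma 2.1) and strong convexity give
$$\|x_{k+1}-m_\nu\|^2\le(1-\mu_\nu\tau_\nu)\|x_k-m_\nu\|^2+M_\nu\tau_\nu^2$$
as long as $\|x_k-m_\nu\|\le\rho_\nu+1$. The constants $\mu_\nu,M_\nu>0$ do not depend on $\tau_\nu\le1$.

Choose $\tau_\nu\le1/\nu$ with $\mu_\nu\tau_\nu<1$ and $M_\nu\tau_\nu/\mu_\nu\le\nu^{-2}$. After $i$ sweeps of the phase, the squared distance to $m_\nu$ is at most $(1-\mu_\nu\tau_\nu)^i\rho_\nu^2+\nu^{-2}$. End the phase when this bound is at most $4\nu^{-2}$ and the parameters of level $r$ in the phase sum to at least $1$.

Then (2) holds, and $\rho_{\nu+1}\le2/\nu+\|m_{\nu+1}-m_\nu\|\to0$. Hence $x_k\to\xi\ne e$. ∎

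### 4.2. Conical blocks: the admissible parameters

Recall that a set is semialgebraic if it is a finite union of sets described by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use two standard facts (Bochnak et al., 1998). Bounded suprema over semialgebraic families are semialgebraic. A semialgebraic function that tends to $0$ as $s\downarrow0$ is $O(s^\gamma)$ for some $\gamma>0$.

The additional condition on the parameters is

$$\sum_k\lambda_{j,k}\,\varepsilon_{j,k}^{\,\eta}<\infty\qquad\text{for every }\eta>0\text{ and }j=1,\dots,r. \tag{9}$$

For example, (2) and (9) hold if the successive levels use, for large $k$,
$$\frac1k,\qquad\frac1{k\log k},\qquad\frac1{k\log k\,\log\log k},\qquad\dots$$

Put $R(x)=1+\|x\|$ and $\Delta_0=\max_id_{C_i}$, with $\Delta_0=0$ if $n=0$. For $i\ge1$ with $S_i\ne\emptyset$, put $\Delta_i=F_i-\min_{S_{i-1}}F_i$. Superscripts $\pm$ denote positive and negative parts. The letter $M$ denotes constants that may change from line to line.

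**Lemma 3.** *If the blocks are semialgebraic and $S_j\ne\emptyset$, there is $\gamma\in(0,1)$ such that, on all of $\mathbb R^p$,*

$$\Delta_i^-\le MR\sum_{h=0}^{i-1}\big(\Delta_h^+/R\big)^\gamma,\qquad i=1,\dots,j. \tag{10}$$

**Proof:** The convex function $\rho=\sum_{h<i}\Delta_h^+$ vanishes exactly on $S=S_{i-1}$. A translation changes $R$ by a bounded factor, so we may assume $0\in S$. Define
$$\psi(s)=\sup\{d_S(x)/R(x):\rho(x)\le sR(x)\}\le1.$$

We claim that $\psi(s)\to0$ as $s\downarrow0$. Otherwise there are points $x^\nu$ with $\rho(x^\nu)/R(x^\nu)\to0$ and $d_S(x^\nu)/R(x^\nu)$ bounded away from zero. Continuity excludes bounded subsequences, so we may assume $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to e$. For $t\ge0$, convexity gives
$$\rho(te)\le\lim_\nu t\rho(x^\nu)/\|x^\nu\|=0.$$
Thus $S$ contains the ray through $e$, and $d_S(x^\nu)=o(\|x^\nu\|)$. This is a contradiction.

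Since $\psi$ is semialgebraic and bounded, $\psi(s)\le Ms^\gamma$ for all $s\geq0$ whenever $\gamma>0$ is small enough. Therefore $d_S\le MR(\rho/R)^\gamma$.

Finally, take $y\in S_i$. By optimality there is $g\in\partial F_i(y)$ with $\langle g,\cdot-y\rangle\ge0$ on $S$. Hence $\Delta_i\ge-\|g\|d_S$, and (10) follows. ∎

The next estimate absorbs the negative parts by Young's inequality, in the spirit of Cabot (2005) and Attouch and Czarnecki (2010).

**Lemma 4.** *Suppose $\|g\|\le MR(x)$ for all $x$, $l$ and $g\in\partial f_l(x)$. Let $S_j\ne\emptyset$ and assume (10) with some $\gamma\in(0,1)$. Put $\eta=\gamma/(2-\gamma)$ and $e_k=\sum_{i=1}^r\lambda_{i,k}\varepsilon_{i,k}^\eta$. Then there is $c>0$ such that, for $y\in S_j$ and large $k$,*

$$\begin{aligned}\|x_{k+1}-y\|^2\le{}&\|x_k-y\|^2-c\,\Delta_0(x_k)^2-\sum_{i=1}^j\lambda_{i,k}\Delta_i^+(x_k)\\&-2\sum_{i>j}\lambda_{i,k}\big[F_i(x_k)-F_i(y)\big]+Me_kR(x_k)^2.\end{aligned} \tag{11}$$

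**Proof:** Take $k$ so large that all $\varepsilon_{i,k}\le1$. Drop the index $k$ from the parameters and write $R=R(x_k)$. Let $s^2$ be the sum of the squared lengths of the projection steps.

All points and subgradients of the sweep have norm at most $MR$. All its points lie within $M(s+\lambda_1R)$ of $x_k$. In particular, $\Delta_0(x_k)\le M(s+\lambda_1R)$.

A function step of level $i$, with subgradient taken at $u$, increases the squared distance to $y$ by at most
$$-2\lambda_i[f_l(u)-f_l(y)]+M\lambda_1^2R^2.$$
Replacing $u$ by $x_k$ in all these terms costs at most $M\lambda_1R(s+\lambda_1R)\le s^2/2+M\lambda_1^2R^2$. Together with (7), this gives, for some $c>0$,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2c\,\Delta_0(x_k)^2-2\sum_{i=1}^r\lambda_i[F_i(x_k)-F_i(y)]+M\lambda_1^2R^2.$$

For $i\le j$ the bracket equals $\Delta_i^+(x_k)-\Delta_i^-(x_k)$. For $t\ge0$, $\theta>0$ and $1\le h<i$, Young's inequality gives
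$$\lambda_it^\gamma\le\theta\lambda_ht+M_\theta\lambda_i(\lambda_i/\lambda_h)^{\gamma/(1-\gamma)},\qquad \lambda_it^\gamma\le\theta t^2+M_\theta\lambda_i^{1+\eta}.$$
Both remainders are at most $M_\theta e_k$, and $\lambda_1^2\le e_k$. In (10), apply the first inequality with $t=\Delta_h^+/R$ and the second with $t=\Delta_0/R$. For small $\theta$ we obtain (11). ∎

For necessity we use the following obstruction.

**Lemma 5.** *Let $K$ be a closed convex cone, $H$ a subspace, $b$ a vector, $q\ge2$ and $\eta=1/(2q-1)$. Assume that:*

1. *on each bounded subset of $K$ there is a bound $\langle b,x\rangle\le Md_H(x)^{1/q}$;*
2. *there is a Lipschitz curve $Y:[0,1]\to K$ with $\langle b,Y(t)\rangle=t$ and $d_H(Y(t))\le t^q$.*

*Let $\mu_k,\varepsilon_k\in(0,1]$, with $\varepsilon_k$ nonincreasing, and let $\lambda_k=\mu_k\varepsilon_k$. If a bounded sequence satisfies*

$$u_k=x_k+\lambda_kb,\qquad x_{k+1}=P_K\big(u_k+\mu_k(P_Hu_k-u_k)+o(\lambda_k\varepsilon_k^\eta)\big), \tag{12}$$

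*then $\sum_k\lambda_k\varepsilon_k^\eta<\infty$.*

**Proof:** Put $a_k=d_H(u_k)$ and $\Sigma_N=\sum_{k=1}^N\lambda_k\varepsilon_k^\eta$. Assumption 1, the bound $\lambda_k^{1/q}\le\varepsilon_k^\eta$ and Young's inequality give
$$\begin{aligned}\|x_{k+1}\|^2&\le\|x_k\|^2-\mu_ka_k^2+M\lambda_ka_k^{1/q}+M\lambda_k\varepsilon_k^\eta\\&\le\|x_k\|^2-\tfrac12\mu_ka_k^2+M\lambda_k\varepsilon_k^\eta.\end{aligned}$$
Hence $\sum_{k\le N}\mu_ka_k^2\le M(1+\Sigma_N)$.

Projection onto the cone $K$ does not decrease inner products with elements of $K$. Therefore
$$\langle x_{k+1}-x_k,Y(t)\rangle\ge\lambda_kt-\mu_ka_kt^q-o(\lambda_k\varepsilon_k^\eta).$$
Take $t=\theta\varepsilon_k^\eta$, with $\theta\in(0,1]$ fixed, and sum over $k\le N$. The left side stays bounded by summation by parts, since $Y(\theta\varepsilon_k^\eta)$ has bounded variation. As $\mu_k\varepsilon_k^{2q\eta}=\lambda_k\varepsilon_k^\eta$, the Cauchy–Schwarz inequality yields
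$$\tfrac12\theta\,\Sigma_N\le M_\theta+M\theta^q(1+\Sigma_N),$$
with $M$ independent of $\theta$. For small $\theta$ this bounds $\Sigma_N$. ∎

**Theorem 3.** *Assume (2).*

*(a) Let (9) hold, let the blocks be semialgebraic, and let their subgradients grow at most linearly. Then $\{x_k\}$ converges if and only if $S_r\ne\emptyset$, and the limit belongs to $S_r$.*

*(b) Let the ratios $\varepsilon_{j,k}$ be nonincreasing in $k$, and let (9) fail. Then there is a solvable semialgebraic problem in $\mathbb R^3$, with Lipschitz gradients, on which the method with explicit steps in a fixed order is unbounded from every starting point.*

**Proof:** (a) By (9), $\sum e_k<\infty$. Suppose $S_r\neq\emptyset$, and use (11) with $j=r$. Since $R(x_k)^2\le M(1+\|x_k-y\|^2)$, the sequence $\|x_k-y\|$ converges for every $y\in S_r$, and
$$\sum_k\lambda_{r,k}\Big(\Delta_0(x_k)^2+\sum_{i=1}^r\Delta_i^+(x_k)\Big)<\infty.$$
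By (2), some cluster point lies in $S_r$. The whole sequence converges to it.

Conversely, let $x_k\to\bar x$. Inequality (11) with $j=0$ gives $\bar x\in S_0$. Suppose $\bar x\in S_j\setminus S_{j+1}$ for some $j<r$. Choose $y\in S_j$ with $F_{j+1}(y)<F_{j+1}(\bar x)$. By (11) and (2), there is $c'>0$ such that, for large $k$,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-c'\lambda_{j+1,k}+Me_k.$$
This is impossible, since $\sum_k\lambda_{j+1,k}=\infty$. Hence $\bar x\in S_r$.

(b) The series in (9) diverges for some $j$ and some $\eta=1/(2q-1)$, with $q\ge2$ an integer. Take
$$K=\{(a,s,w):a,w\ge0,\ |s|^q\le aw^{q-1}\},\qquad H=\{a=0\},\qquad b=(0,1,0).$$
The assumptions of Lemma 5 hold with $Y(t)=(t^q,t,1)$.

Put $K$ at level $0$ and $-\langle b,\cdot\rangle$ at level $j$. Put $H$ at level $j-1$, as a constraint if $j=1$ and as $\frac12d_H^2$ otherwise. All other objectives are zero. The solution set is the ray $K\cap H$.

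Apply the blocks in the order $-\langle b,\cdot\rangle$, $H$, $K$. This gives (12) with $\mu_k=\lambda_{j-1,k}$ and no error term. By Lemma 5, applied from a large index on, the sequence is unbounded. ∎

**Remark:** For $r=2$, boundedness does not rescue the powers $\lambda_{j,k}=(k+1)^{-a_j}$, $0<a_1<a_2\le1$. Take the last example with $j=1$ and $q$ so large that $a_1(1+\eta)<a_2$. Add $F_2=\frac12\|x\|^2$, applied first, and the unit ball as a constraint, applied last. The unique solution is $0$. If $x_k\to0$, the ball is eventually inactive, and the step on $F_2$ is an admissible error in (12). Lemma 5 would then give $a_1(1+\eta)>1$, which is false. So every such pair of powers fails on some compact semialgebraic problem, whereas all of them work under the hypotheses of Theorem 1.

### 4.3. Semidefinite programs

Let $K$ be a cone of positive semidefinite matrices, with the trace inner product, and let $A$ be an affine subspace that meets $K$. For minimizing $\langle B,X\rangle$ on $A\cap K$, the method reads

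$$X_{k+1}=P_KP_A(X_k-\lambda_kB). \tag{13}$$

The *singularity degree* is at most $d$ if there are faces $K_0=K$ and $K_i=K_{i-1}\cap Z_i^\perp$, $i=1,\dots,d$, such that $A\cap\operatorname{ri}K_d\ne\emptyset$ and each $\langle Z_i,\cdot\rangle$ is zero on $A$ and nonnegative on $K_{i-1}$.

**Theorem 4.** *Let $d\ge1$, $\lambda_k\downarrow0$ and $\sum\lambda_k=\infty$. Iteration (13) converges to a solution on every solvable semidefinite program of singularity degree at most $d$ if and only if*
$$\sum_k\lambda_k^{\,1+1/(2^{d+1}-1)}<\infty.$$
*For $\lambda_k=(k+1)^{-a}$ with $0<a\le1$, this means $a>1-2^{-d-1}$.*

**Proof:** We first verify (10) with $\gamma=2^{-d}$, following the argument of Sturm (2000). For a symmetric matrix $X$, put $u=\Delta_0(X)/R(X)$ and $t_i=d_{K_i}(X)/R(X)$. These quantities are bounded.

Let $W=P_{K_{i-1}}X$. Then $\langle Z_i,W\rangle\le MR(X)(t_{i-1}+u)$. The face $K_{i-1}$ is itself a semidefinite cone, on which $Z_i$ acts as a positive semidefinite matrix. Split $W$ into blocks according to the range and the kernel of that matrix. Then
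$$\operatorname{tr}W_{11}\le M\langle Z_i,W\rangle,\qquad\|W_{12}\|^2\le\operatorname{tr}W_{11}\operatorname{tr}W_{22}.$$
Keeping only $W_{22}$ gives a point of $K_i$, so $t_i\le M\sqrt{t_{i-1}+u}$. Since $t_0\le u$, we obtain $t_d\le Mu^{2^{-d}}$.

Let $X^*$ be a solution. Because $A$ meets $\operatorname{ri}K_d$, the matrix $-B$ is the sum of a normal to $A$ and a normal to $K_d$ at $X^*$ (Rockafellar, 1970, Theorem 23.8). Hence
$$\langle B,X-X^*\rangle\ge-M\big(d_A(X)+d_{K_d}(X)\big)\ge-MR(X)\,u^{2^{-d}}.$$
This is (10). Lemma 4 applies with $\eta=1/(2^{d+1}-1)$, and sufficiency follows as in Theorem 3(a).

For necessity, use matrices of order $d+1$. Let $A=H$ be the subspace defined by
$$X_{11}=0,\qquad X_{i+1,i+1}-X_{i,d+1}=0\quad(1\le i<d),$$
and take $B=-b$, where $\langle b,X\rangle=X_{d,d+1}$. The $d$ displayed linear forms serve as $Z_1,\dots,Z_d$, and they force the first $d$ rows to vanish one after another. Thus the singularity degree is at most $d$, and every feasible point is optimal with value $0$.

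The bound just proved gives assumption 1 of Lemma 5 with $q=2^d$. Assumption 2 holds for $Y(t)=\xi\xi^{\mathsf T}$, where
$$\xi=(t^{2^{d-1}},t^{2^{d-2}},\dots,t,1)^{\mathsf T}.$$
Indeed, replacing the entry $Y_{11}=t^q$ by zero gives a point of $H$. By Lemma 5 with $\mu_k=1$, every run is unbounded when the series diverges. ∎

In particular, square summability is not enough. The parameters $\lambda_k=(k+1)^{-3/4}$ already give unbounded iterates on a solvable problem with $2\times2$ matrices.

## 5. Concluding remarks and future directions

For nonconical blocks, ranking the relaxation parameters is enough to rank the objectives, however many there are. Any other block can defeat this principle, and for semialgebraic data with linearly growing subgradients, condition (9) restores it.

Several questions remain. Theorem 2 uses several levels, so it does not characterize the families of sets that satisfy the original one-level conjecture. For explicit steps on nondifferentiable functions, Theorem 1 assumes boundedness. Its proof gives no rate, and it relies on compactness and relative interiors, so Hilbert spaces would need another argument. Finally, the sign conditions in the proof of Lemma 2 do not involve the metric, which makes Bregman versions of the method a natural next case.
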